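# A SHORT PROOF OF CROSS-HEAD DEPENDENCE IN SCORE-MIXING ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mixing attention scores across heads is an inexpensive way to enrich edge-aware attention. The main expressivity result for the GECO architecture states that its score mixer can produce an output that is not a function of the edge feature and any single bilinear query–key form. The existing proof studies the zero set of the unknown form and needs a separate calculation for each of two activations. We prove the result by two substitutions. Along one line of inputs, the residual connection forces the unknown outer function to be affine. Along a second line, the activation must then be affine too. The proof keeps the original dimensions, assumes nothing about the outer function, and uses no auxiliary lemma. It covers every non-affine activation, and these are exactly the activations for which the result holds.

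## 1 INTRODUCTION

Neural solvers for routing and scheduling must combine node embeddings with pairwise edge features. MatNet (Kwon et al., 2021) does so within each attention head, by passing that head's query–key score and the edge feature through a small network. ScoreMixer-in-Attention (SMA), the attention module of GECO (Anonymous, 2027), applies one residual network to the scores of all heads together.

The principal mathematical result of the GECO paper is its Proposition C.3, on *cross-head dependence*, which both of its later propositions use. For ReLU and SiLU activations, it shows that an SMA output need not have the form

$$h\big(b(q,k),e\big),$$

where $q,k$ are the query and key, $e$ is the edge feature, $b$ is any bilinear form, and $h$ is any function. No increase in head dimension or in the size of the per-head network therefore lets MatNet reproduce SMA.

The original proof observes that the output must be constant on the zero set of $b$. It constructs a family of lines in that set and applies an activation-specific lemma on each. A continuity argument then gives polynomial identities that force a $2\times2$ block of $b$ to vanish, a case that is excluded separately. This leads to the question: *Does the separation need any information about the zero set, or about the shape of the activation?*

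We show that it needs only the fact that the activation is not affine. We keep the example from the GECO paper and **solve for $h$**. The residual connection exposes one raw score, which determines $h(\cdot,0)$ up to a rescaling of its argument. One more substitution gives a contradiction. Sec. 3 contains the complete proof, and Sec. 4 shows that its hypotheses are necessary. Appendix A recovers the two later propositions of the GECO paper.

## 2 RELATED WORK

**Edge-Aware Attention.** MatNet (Kwon et al., 2021) introduces edge information after the dot product, whereas GOAL (Drakulic et al., 2025) adds it to the queries and keys. The closest work is Anonymous (2027, Appendix C.2), which compares both with SMA. The function classes, the separation statement, and the example $q_1k_1+\sigma(q_2k_2)$ all come from that paper, and its proof is the only earlier one we know. Our contribution is the shorter impossibility argument and the exact range of validity that it gives.

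**Interaction Across Heads.** Talking-heads attention (Shazeer et al., 2020) mixes scores linearly. Xiao et al. (2024) show that fixed linear score mixing is equivalent to using wider query and key projections, and this observation underlies the affine case in Sec. 4.1. DAPE (Zheng et al., 2024) applies a LeakyReLU network across heads to scores and positional biases, in both additive and concatenated forms.

**Functional Equations.** Setting one variable at a time to zero is the classical first step in solving Pexider's equation $F(x+y)=G(x)+H(y)$ (Aczél, 1966). Our substitutions are an instance of that technique. We use no theorem from this literature.

## 3 METHODOLOGY

Sec. 3.1 defines the score maps, and Sec. 3.2 proves the separation.

### 3.1 Score Maps

As in Anonymous (2027), we consider one query–key pair, before score normalization and softmax. The inputs are $q,k\in\mathbb R^d$ and $e\in\mathbb R^{d_e}$. Each of the $C$ heads computes a bilinear score

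$$a_c(q,k)=\big\langle W_q^{(c)}q,\;W_k^{(c)}k\big\rangle/\sqrt{d_s},\qquad W_q^{(c)},W_k^{(c)}\in\mathbb R^{d_s\times d}.$$

Write $a=(a_1,\dots,a_C)$. Fix an activation $\sigma:\mathbb R\to\mathbb R$, applied coordinatewise, and an integer mixer width $w$ (denoted $rC$ in GECO). Letting all weights vary gives three classes of maps into $\mathbb R^C$:

$$
\begin{aligned}
\mathcal S_{\mathrm{SMA}}:&\quad f=u+W_2\,\sigma(W_1u), && u=a+W_ee,\\
\mathcal S_{\mathrm{Concat}}:&\quad f=Pz+W_2\,\sigma(W_1z), && z=[a;e],\\
\mathcal S_{\mathrm{Mat}}:&\quad f_c=w_2^{(c)}\,\mathrm{ReLU}\big(W_1^{(c)}[a_c;e]\big), && c=1,\dots,C.
\end{aligned}
\tag{1}
$$

Here $W_1$ has $w$ rows, each $W_1^{(c)}$ has $h_s$ rows, and the other shapes are determined by the formulas.

We call a scalar output *single-form* if it equals $h(b(q,k),e)$ on all inputs, for some bilinear form $b$ and some function $h$. The rank of $b$ is unrestricted, and $h$ need not be continuous or measurable. Every MatNet output is single-form, with $b=a_c$.

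### 3.2 Separation by Two Substitutions

ReLU and $\mathrm{SiLU}(t)=t/(1+\exp(-t))$ are nonconstant and tend to $0$ as $t\to-\infty$, so neither is affine. The following statement therefore contains Proposition C.3 of Anonymous (2027) in full.

**Proposition 3.1** (Cross-head dependence)**.** *Suppose that $C,d\ge2$, that $d_s,w\ge1$, and that $\sigma$ is not affine. Then some $f\in\mathcal S_{\mathrm{SMA}}\cap\mathcal S_{\mathrm{Concat}}$ has a first output that is not single-form. In particular, $f\notin\mathcal S_{\mathrm{Mat}}$.*

*Proof.* For $c=1,2$, set entry $(1,c)$ of both $W_q^{(c)}$ and $W_k^{(c)}$ to $d_s^{1/4}$. Set $(W_1)_{12}=(W_2)_{11}=1$, take $P=[I_C\;\;0]$ in the concatenated model, and set all remaining weights to zero. Both models then compute the same map $f$, with

$$f_1(q,k,e)=q_1k_1+\sigma(q_2k_2). \tag{2}$$

Suppose that $f_1=h(b(q,k),e)$ with $b$ bilinear. Let $\epsilon_1,\epsilon_2$ be the first two standard basis vectors of $\mathbb R^d$, and put $m_c=b(\epsilon_c,\epsilon_c)$. Substituting $(q,k,e)=(\epsilon_c,t\epsilon_c,0)$ for $c=1,2$ gives

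$$h(m_1t,0)=t+\sigma(0),\qquad h(m_2t,0)=\sigma(t)\qquad\text{for all }t\in\mathbb R. \tag{3}$$

The first identity forces $m_1\ne0$ and $h(s,0)=s/m_1+\sigma(0)$ for all $s\in\mathbb R$. The second then reads $\sigma(t)=(m_2/m_1)\,t+\sigma(0)$. So $\sigma$ is affine, a contradiction. □

## 4 ANALYSIS

### 4.1 Necessity of the Hypotheses

The separation fails if we remove the second head, the second embedding coordinate, the hidden unit, or the nonlinearity.

**Proposition 4.1** (Sharpness)**.** *Let $C,d,d_s\ge1$ and $w\ge0$. If $C=1$, or $d=1$, or $w=0$, or $\sigma$ is affine, then every output of every map in $\mathcal S_{\mathrm{SMA}}\cup\mathcal S_{\mathrm{Concat}}$ is single-form.*

*Proof.* Each output is a function of $(a,e)$. If $C=1$, take $b=a_1$. If $d=1$, every $a_c$ is a multiple of $qk$, so take $b=qk$. In the other two cases, the output is affine in $(a,e)$. It then equals $\sum_c\lambda_ca_c+g(e)$ for some constants $\lambda_c$ and some function $g$, so take $b=\sum_c\lambda_ca_c$. □

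Propositions 3.1 and 4.1 together determine exactly when either mixer can produce an output that is not single-form.

### 4.2 Comparison with the Original Proof

Both proofs start from Eq. (2). Table 1 lists what each needs after that point.

Table 1: Ingredients of the two impossibility arguments.

| | Anonymous (2027), Lemma C.2 and Prop. C.3 | Proposition 3.1 |
|---|---|---|
| Test inputs | A family of lines depending on $b$ | Two fixed lines |
| Data used from $b$ | A $2\times2$ block and the kernel of its transpose | Two numbers |
| Treatment of SiLU | Second derivative at zero | No separate argument |
| Treatment of ReLU | Case analysis on signs | No separate argument |
| Final step | Continuity, then comparison of polynomial coefficients | Substitution |
| Activations covered | ReLU and SiLU | All non-affine functions |

The original argument uses the representation only where $b=0$, so it must locate that set and analyze the activation along it. The first identity in Eq. (3) gives $h(\cdot,0)$ on the whole real line, which removes both tasks.

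## 5 CONCLUSION

Cross-head dependence follows because one outer function cannot reproduce both the linear residual path and the non-affine hidden path. This gives a short proof of the GECO separation and identifies all activations and dimensions for which it holds. Like the original result, ours concerns exact representation of one pre-softmax score. It makes no claim about complete multilayer networks or about the quality of trained solvers.

## A THE REMAINING EXPRESSIVITY COMPARISONS

For completeness, we recover Propositions C.4 and C.5 of Anonymous (2027). The main proof does not depend on this appendix. Throughout, $C,d,d_s,d_e,h_s,w\ge1$.

### A.1 Comparison with GOAL

The class $\mathcal S_{\mathrm{GOAL}}$ consists of the maps

$$f_c=\big\langle W_q^{(c)}q+W_{e,q}^{(c)}e,\;W_k^{(c)}k+W_{e,k}^{(c)}e\big\rangle/\sqrt{d_s},\qquad c=1,\dots,C.$$

The first half of the next proof is that of Anonymous (2027). The second half reuses one of our two lines.

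**Proposition A.1** (Node–edge products)**.** *The function $q_1e_1$ is an output of a GOAL map, but of no map in the three classes of Eq. (1). Under the hypotheses of Proposition 3.1, the map constructed there is not in $\mathcal S_{\mathrm{GOAL}}$.*

*Proof.* Set entry $(1,1)$ of both $W_q^{(1)}$ and $W_{e,k}^{(1)}$ to $d_s^{1/4}$, and all other weights to zero. This gives $f_1=q_1e_1$. At $k=0$ we have $a=0$, so every map in Eq. (1) is independent of $q$ there, while $q_1e_1$ is not.

For fixed $q$ and $e$, every GOAL output is affine in $k$. The output in Eq. (2) is not, since it equals $\sigma(t)$ at $(\epsilon_2,t\epsilon_2,0)$. □

### A.2 Strict Containment of MatNet

The inclusion below, and the deduction of strictness from cross-head dependence, follow Anonymous (2027). That deduction requires $C,d\ge2$, although the original statement does not impose this condition. We also cover the remaining dimensions, using the standard fact that each line of nondifferentiability needs its own ReLU unit (see, e.g., Dereich & Kassing, 2021).

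**Proposition A.2** (Strict containment)**.** *If $\sigma=\mathrm{ReLU}$ and $w\ge Ch_s$, then $\mathcal S_{\mathrm{Mat}}\subsetneq\mathcal S_{\mathrm{Concat}}$.*

*Proof.* Each of MatNet's $Ch_s$ hidden units is the ReLU of a linear function of $[a;e]$. Copying these units and their output weights into the mixer, with $P=0$ and unused weights zero, proves the inclusion. For $C,d\ge2$, Proposition 3.1 shows that it is strict.

For arbitrary $C,d\ge1$, choose a concatenated map with $a_1=q_1k_1$ and first output $a_1+\sum_{j=1}^{h_s}\mathrm{ReLU}(a_1-je_1)$. On the inputs $q=\epsilon_1$, $k=t\epsilon_1$, $e=(s,0,\dots,0)$, this output is

$$G(t,s)=t+\sum_{j=1}^{h_s}\mathrm{ReLU}(t-js).$$

On the same inputs, a MatNet output has the form $\sum_{j=1}^{h_s}\lambda_j\mathrm{ReLU}(\ell_j(t,s))$ with each $\ell_j$ linear. Suppose that it equals $G$. The function $G$ is nondifferentiable at every nonzero point of the $h_s$ distinct lines $t=js$, and each MatNet term is nondifferentiable on at most one line. After reordering, we therefore have $\ell_j=\mu_j(t-js)$ with $\mu_j\ne0$. Comparing the jumps of $\partial/\partial t$ at the point $(j,1)$ gives $\lambda_j|\mu_j|=1$. Every $\lambda_j$ is thus positive, and the MatNet output is nonnegative. This contradicts $G(-1,0)=-1$. □
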